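# Chatterjee correlation coefficients are jointly independent in total variation up to almost linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the joint null law of the $p(p-1)$ Chatterjee coefficients computed from $n$ observations of $p$ independent variables. These coefficients are not mutually independent. We prove that for $p\le n^{1-\varepsilon}$ no procedure can detect this asymptotically: as $p\to\infty$, their total variation distance from an i.i.d. family is $(1+o(1))\,5p/(2\sqrt{\pi}\,n)$. If the two coefficients of each pair of variables are kept together, the distance is $O\{(p/n)^{3/2}\}$. Thus every statistic of the Chatterjee matrix can be calibrated as if the entries were independent. The exponent one is optimal, whereas the corresponding approximation for Wishart and Spearman matrices fails once $p\gg n^{1/3}$.

## 1 Introduction

Let $\boldsymbol X=(X_1,\ldots,X_p)^\top$ have continuous margins, and consider testing

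$$H_0:\ X_1,\ldots,X_p\ \text{are mutually independent}$$

from $n$ i.i.d. observations. Write $\sigma_k(i)$ for the rank of observation $i$ in coordinate $k$. Under $H_0$, the $\sigma_k$ are independent uniform permutations. The coefficient of Chatterjee (2021) is

$$\hat\xi_{kl}=1-\frac{3\operatorname{osc}(\sigma_k,\sigma_l)}{n^2-1},\qquad \operatorname{osc}(\sigma,\tau)=\sum_{a=1}^{n-1}\bigl|\tau\sigma^{-1}(a+1)-\tau\sigma^{-1}(a)\bigr| .$$

Xia et al. (2024) built quadratic, extreme value and power enhancement tests from $\boldsymbol{\hat\xi}_p=(\hat\xi_{kl})_{k\ne l}$. Their central limit argument treats the contributions of different pairs $\{k,l\}$ as i.i.d. If this were true, it would determine the null law of every statistic of $\boldsymbol{\hat\xi}_p$ at once.

Dong et al. (2025), the work closest to ours, pointed out that it is false. They proved exact independence along forests, and asymptotic independence of any *fixed* number of coefficients, extending Zhang (2023). They also obtained a semicircle law and central limit theorems for spectral statistics when $p\asymp n$. These results concern particular features of the matrix. They leave open how far its full law is from the i.i.d. model.

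The classical benchmark is discouraging. A Wishart matrix is close in total variation to a Gaussian matrix with independent entries only when $p=o(n^{1/3})$ (Jiang and Li, 2015; Bubeck et al., 2016). Chatterjee's coefficient behaves quite differently. Our results have three parts.

1. For $p\le n^{1-\varepsilon}$, the independence asserted by Xia et al. holds in total variation. In fact all $p(p-1)$ coefficients are asymptotically i.i.d., and we find the exact first-order distance.
2. The approximation fails when $p\asymp n$. For $\liminf p/n>1/2$, a parity constraint makes the laws asymptotically singular.
3. We bound the information that all other coefficients carry about a given pair. This also gives an approximation for collections of coefficients when $p\gg n$.

The proofs borrow several ideas. Entropy chain rules were used for Wishart matrices by Bubeck and Ganguly (2018) and Brennan et al. (2021). Posterior distributions of latent variables were used for geometric graphs by Mao et al. (2026) and Huang and Li (2026). We also use the cumulant bound of Féray (2013), a two-copy argument as in Diaconis and Freedman (1984), and the representation-dimension argument of Gowers (2008). Our setting has no explicit density, the number of values of an entry grows with $n$, and the exponent one depends on cancellations special to Chatterjee's coefficient.

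Section 2 states the approximation theorems and Section 3 their converse. Section 4 presents the underlying information bounds, and Section 5 is a discussion. Proofs are in Appendix A.

**Notation.** We work under $H_0$ with $n$ large and $\varepsilon\in(0,1)$ fixed. Positive constants $c,C$ may depend on $\varepsilon$ and on fixed orders or degrees, but not on $n,p$. We write $\mathcal L$ for a law, $d_{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The notation $U=O_*(a_n)$ means $\mathrm E|U|^k\le C_ka_n^k$ for every $k\ge1$.

## 2 Total variation approximation by independent coefficients

Let $P^{\rm pair}$ be the law under which the pairs $(\hat\xi_{kl},\hat\xi_{lk})$, $k<l$, are independent copies of $(\hat\xi_{12},\hat\xi_{21})$. Let $P^{\rm iid}$ be the law under which all coefficients are independent copies of $\hat\xi_{12}$. Define

$$\Delta^{\rm pair}_{np}=d_{TV}\{\mathcal L(\boldsymbol{\hat\xi}_p),P^{\rm pair}\},\qquad \Delta^{\rm iid}_{np}=d_{TV}\{\mathcal L(\boldsymbol{\hat\xi}_p),P^{\rm iid}\}.$$

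**Theorem 2.1.** *If $2\le p\le n^{1-\varepsilon}$, then $\Delta^{\rm pair}_{np}\le C(p/n)^{3/2}$.*

**Theorem 2.2.** *If $2\le p\le n^{1-\varepsilon}$, then*

$$\left|\Delta^{\rm iid}_{np}-\frac{5p}{2\sqrt\pi\,n}\right|\le C\left\{\frac1n+\Bigl(\frac pn\Bigr)^{3/2}\right\}.$$

**Remark 1.** Both theorems concern the exact coefficients, without rounding or added noise. The leading term in Theorem 2.2 comes entirely from the correlation $5/n+O(n^{-2})$ between $\hat\xi_{kl}$ and $\hat\xi_{lk}$.

**Corollary 2.1.** *Let $2\le p\le n^{1-\varepsilon}$. Every test based on $\boldsymbol{\hat\xi}_p$ that has level $\alpha$ under $P^{\rm iid}$ has level at most $\alpha+Cp/n$ under $H_0$. Moreover, $(\hat\xi_{kl}+\hat\xi_{lk})_{k\ne l}$ can be coupled with a symmetric array having i.i.d. entries above the diagonal, so that the two are equal with probability $1-O\{(p/n)^{3/2}\}$.*

**Remark 2.** No smoothness or symmetry of the test is needed. The corollary covers the statistics of Xia et al., any combination of them, multiple testing procedures, and tests based on eigenvalues or eigenvectors.

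## 3 Failure of independence in the proportional regime

The next theorem shows that the exponent in Section 2 cannot be increased.

**Theorem 3.1.** *Let $\Delta_{np}$ be either of the two distances.*

*(i) For all $p\ge3$, $\Delta_{np}\ge c\min\{1,(p/n)^3\}$.*

*(ii) If $n\to\infty$ and $\liminf p/n>1/2$, then $\Delta_{np}\to1$.*

**Remark 3.** Part (i) uses the triangle statistic of Bubeck et al. (2016), which also shows the contrast with Spearman's coefficient. Standardized Spearman coefficients satisfy $\mathrm E(z_{13}z_{23}\mid\sigma_1,\sigma_2)=z_{12}/\sqrt{n-1}$. Hence $\sum_{k<l<m}z_{kl}z_{km}z_{lm}$ has mean $\binom p3/\sqrt{n-1}$ and variance $O(p^3+p^4/n)$, and it detects their dependence when $p\gg n^{1/3}$.

## 4 Information carried by the remaining coefficients

The parity of the oscillation needs separate treatment. Put $\operatorname{end}(\sigma)=(\sigma^{-1}(1),\sigma^{-1}(n))$. Telescoping modulo two gives

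$$\beta(\sigma,\tau):=(-1)^{\operatorname{osc}(\sigma,\tau)}=(-1)^{\tau(i)+\tau(j)},\qquad (i,j)=\operatorname{end}(\sigma).\tag{4.1}$$

Define $V(\sigma,\tau)=\frac2n\lfloor\operatorname{osc}(\sigma,\tau)/2\rfloor$, let $s_n^2=\operatorname{Var}V$, and set

$$Z(\sigma,\tau)=s_n^{-1}\bigl(V(\sigma,\tau)-\mathrm EV,\ V(\tau,\sigma)-\mathrm EV\bigr).$$

Let $q$ be the law of $Z$, and $q_1$ the law of either coordinate. Observing $\boldsymbol{\hat\xi}_p$ is equivalent to observing all $Z_{kl}=Z(\sigma_k,\sigma_l)$ and all $\beta_{kl}=\beta(\sigma_k,\sigma_l)$.

The main estimate reveals every rank vector except two.

**Lemma 4.1.** *Let $2\le p\le n^{1-\varepsilon}$, and let $\mathcal G$ be generated by $(\sigma_m,Z_{1m},Z_{2m})_{3\le m\le p}$. Then*

$$\mathrm E\,\mathrm{KL}\{\mathcal L(Z_{12}\mid\mathcal G)\,\|\,q\}\le Cp/n^3 .$$

**Corollary 4.1.** *Let $p$ be arbitrary. If a graph on $\{1,\ldots,p\}$ has $M$ edges and maximum degree $r\le n^{1-\varepsilon}$, then the $Z_{kl}$ indexed by its edges are within total variation distance $C(Mr/n^3)^{1/2}$ of $q^{\otimes M}$.*

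For the parities, let $\mathcal F$ be the event that $\operatorname{end}(\sigma_1),\ldots,\operatorname{end}(\sigma_p)$, viewed as edges on $\{1,\ldots,n\}$, form a forest without repeated edges. Let $\mathcal A$ be generated by all $Z_{kl}$ and all $\operatorname{end}(\sigma_k)$. Write $\nu$ for the law of a family of independent signs of mean $-1/n$.

**Lemma 4.2.** *If $2\le p\le n^{1-\varepsilon}$, then $\mathrm P(\mathcal F^c)\le C(p/n)^2$ and*

$$\mathrm E\bigl[1_{\mathcal F}\,\mathrm{KL}\{\mathcal L((\beta_{kl})_{k\ne l}\mid\mathcal A)\,\|\,\nu\}\bigr]\le C(p/n)^3 .$$

The last lemma describes the dependence inside one pair.

**Lemma 4.3.** *One has $q=(q_1\otimes q_1)(1+\Pi)+\delta$, where $\|\delta\|_1\le Cn^{-10}$, the function $\Pi$ has mean zero under $q_1\otimes q_1$, and*

$$\|\Pi(x,x')-5xx'/n\|_{L^2(q_1\otimes q_1)}\le Cn^{-3/2}.$$

## 5 Discussion

The i.i.d. model for Chatterjee coefficients is valid for all statistics simultaneously at every polynomial dimension below $n$, and it is invalid at dimension proportional to $n$. Particular statistics can of course keep their i.i.d. limits beyond this range.

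We have not settled the remaining sequences with $p=n^{1-o(1)}$ and $p=o(n)$, because our expansions have fixed order. We also do not know whether $1/2$ is the exact threshold for asymptotic singularity.

## A Appendix

Below, $\tau,\sigma,\sigma',\sigma_1,\ldots$ are independent uniform permutations, and their arguments are called *sites*. We often integrate over one permutation, the *centre*, while fixing the others, the *leaves*. With centre $\tau$ we write $\mathrm E_\tau$ and $\operatorname{cum}_\tau$. We then call $V(\tau,\sigma)$ *outgoing* and $V(\sigma,\tau)$ *incoming*.

Our statistics are invariant under a common relabelling of the sites. Thus $Z(\tau,\sigma)$ has law $q$ given either argument, and a statistic of $(\sigma,\sigma')$ is a function of $g=\sigma\sigma'^{-1}$.

A joint cumulant of coordinates of several vectors is *mixed* if it involves at least two of the vectors. We use four standard facts (McDiarmid, 1989; Leonov and Shiryaev, 1959).

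**(F1)** If a function $F$ of boundedly many independent uniform permutations changes by at most $b$ under one transposition, then $\mathrm P(|F-\mathrm EF|>t)\le2e^{-ct^2/(nb^2)}$.

**(F2)** For a polynomial $P$,
$$\mathrm E[\zeta P(W)]=\sum_{\mathbf r}\operatorname{cum}(\zeta,W^{[\mathbf r]})\,\mathrm E[\partial^{\mathbf r}P(W)]/\mathbf r!,$$
where the multi-index $\mathbf r$ specifies how often each coordinate is repeated.

**(F3)** If the polynomials $h_m(W_m)$ have mean zero, then $\mathrm E\prod_mh_m(W_m)$ is a polynomial in the mixed cumulants, each monomial of which involves every $W_m$.

**(F4)** The cumulant $\operatorname{cum}(\prod_iU_i,W_1,\ldots,W_r)$ is a sum of products of block cumulants. The sum runs over partitions of all the variables in which every block contains some $U_i$.

For symmetric off-diagonal arrays write $\langle R,S\rangle=\sum_{i<j}R_{ij}S_{ij}$ and $R^\sigma_{ij}=R_{\sigma(i)\sigma(j)}$. With $A_{ab}=1\{|a-b|=1\}$ and $D_{ab}=|a-b|/n$,

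$$V(\sigma,\tau)=\langle A^\sigma,D^\tau\rangle-\{1-\beta(\sigma,\tau)\}/(2n).\tag{A.1}$$

Zhang (2023, Lemma 2) gives $\operatorname{Var}\hat\xi_{12}=\frac{(n-2)(4n-7)}{10(n-1)^2(n+1)}$. Hence $s_n^2=2n/45+O(1)$. By (F1), $Z$ is uniformly sub-Gaussian.

A *pattern* $\alpha$ is a nonempty set of boundedly many cells $(i,a)$, with row $i$ and column $a$. Put $1_\alpha=\prod_{(i,a)\in\alpha}1\{\tau(i)=a\}$. For an expression $F=\sum_\alpha w_\alpha1_\alpha$, define

$$|F|_0=\sum_\alpha|w_\alpha|n^{-|\alpha|},\qquad |F|_1=\max_{\gamma\ne\emptyset}\sum_{\alpha\supset\gamma}|w_\alpha|n^{|\gamma|-|\alpha|}.$$

The patterns meeting one row or column contribute at most $|F|_1$ to $|F|_0$. In particular, $|F|_0\le n|F|_1$.

**Lemma A.1.** *Let $1\le r\le\sqrt n$. For patterns $\alpha_0,\ldots,\alpha_r$, let $u=|\bigcup_j\alpha_j|$. Let $k$ be the number of components when patterns sharing a row or column are joined. Then*

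$$|\operatorname{cum}(1_{\alpha_0},\ldots,1_{\alpha_r})|\le(Cr)^{Cr}n^{1-u-k}.\tag{A.2}$$

*For expressions $F_j=\sum_\alpha w^{(j)}_\alpha1_\alpha$,*

$$\sum_{\alpha_0,\ldots,\alpha_r}n^{1-u-k}\prod_j|w^{(j)}_{\alpha_j}|\le(Cr)^{Cr}|F_0|_0\prod_{j\ge1}|F_j|_1.\tag{A.3}$$

**Proof.** Féray (2013, Theorem 1.4), applied with disjoint row and column labels, states that for fixed patterns the cumulant is $O(n^{1-u-k})$. It remains to control the constant.

Each joint moment is zero or $z^v\prod_{j<v}(1-jz)^{-1}$, with $z=1/n$ and $v\le u$. The cumulant is therefore analytic in $z$ and bounded by $(r+1)^{2r+2}$ on $|z|\le1/(2u)$. It vanishes to order at least $u+k-1$ at zero. The Schwarz lemma gives (A.2).

For (A.3), list the patterns component by component, starting with $\alpha_0$. Within a component, let each later pattern share a row or column with an earlier one. There are at most $r!$ orders. Give each pattern a factor $1/n$ per new cell, and another $1/n$ if it starts a further component.

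Given the earlier patterns, the weighted sum over $\alpha_j$ is at most $(Cr)^C|F_j|_1$. This follows from the definition if $\alpha_j$ contains old cells, and from the row and column bound if it only shares a row or column. Otherwise it follows from $|F_j|_0/n\le|F_j|_1$. Summing successively proves (A.3). ∎

We repeatedly use the following norm bounds.

- For $F=\sum_{i<j}w_{ij}A^\tau_{ij}$, one has $|F|_1\le2\max|w|$ and $|F|_0\le2n^{-1}\sum|w|$.
- For $F=\sum_iw(i,\tau(i))$, one has $|F|_1\le\max|w|$.
- A bounded function of $\operatorname{end}(\tau)$, or of the ranks of two given sites, has both norms bounded.

Thus $|V|_1=O(1)$ in both directions, and a transposition in the leaf changes $V$ by an expression with $|\cdot|_0=O(1)$. Consequently, a $\tau$-cumulant $\kappa$ of $r\ge2$ coordinates of the $Z(\tau,\sigma_m)$ satisfies

$$|\kappa|\le(Cr)^{Cr}n^{1-r/2}.\tag{A.4}$$

For fixed $r$, it changes by $O(n^{-r/2})$ under a transposition in a leaf. Dropping the last term of (A.1) changes a fixed-order cumulant of $V$'s by $O(1/n)$.

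For covariances, decompose an array as $R=R_0+R_1+R_2$. Here $R_0$ is constant, $(R_1)_{ij}=(r_i+r_j)/(n-2)$ with $r_i$ the centred row sums, and $R_2$ has zero row sums. The last two spaces are inequivalent irreducible representations, of dimensions $d_1=n-1$ and $d_2=n(n-3)/2$. Schur orthogonality gives

$$\operatorname{Cov}_\tau(\langle R^\tau,S\rangle,\langle R'^\tau,S'\rangle)=\sum_{k=1}^2\frac{\langle R_k,R'_k\rangle\langle S_k,S'_k\rangle}{d_k}.\tag{A.5}$$

Since $\langle R_1,R_1'\rangle=\sum_ir_ir_i'/(n-2)$, we have

$$\|A_1\|^2=O(1/n),\qquad \langle A_1^g,D_1\rangle=O(1),\qquad\langle A_2,D_2\rangle=-n/3+O(1).$$

Also $\|A\|^2=O(n)$ and $\|D\|^2=O(n^2)$. So the $k=1$ part of $\langle A^\sigma,D^\tau\rangle$ has bounded variance. The $k=2$ part is uncorrelated with linear rank statistics. Hence, in either direction,

$$\operatorname{Cov}_\tau\Bigl(\sum_iw(i,\tau(i)),V\Bigr)=O(\sqrt n)\qquad\text{if }|w|\le1.\tag{A.6}$$

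For $1\le s,t\le n$, put $\phi_t(a)=1\{a\le t\}-t/n$ and $L_{st}=n^{-1/2}\sum_i\phi_s(i)\phi_t(g(i))$. Define

$$U_1=n^{-2}\sum_{s,t}L_{st}^2,\qquad U_2=\langle A^g,A\rangle,\qquad U_3=|g(\{1,n\})\cap\{1,n\}|.$$

**Lemma A.2.** *(a) If $V_1,\ldots,V_r$ do not involve $\sigma$ and satisfy $|V_j|_1=O(1)$, with $r\ge1$, then $\operatorname{cum}_\tau(V(\tau,\sigma),V_1,\ldots,V_r)=O_*(1)$.*

*(b) Every fixed-order mixed $\tau$-cumulant $\kappa$ of $Z(\tau,\sigma)$ and $Z(\tau,\sigma')$ satisfies*

$$n\kappa=a_0+a_1U_1+a_2U_2+a_3U_3+O_*(n^{-1/2}),\qquad \mathrm P(n|\kappa|>t)\le Ce^{-ct},$$

*with bounded deterministic $a_i$.*

*(c) The same tail bound holds for the $\tau$-cumulant of $\zeta=\beta(\tau,\sigma)\beta(\tau,\sigma')$ with any fixed number $r\ge0$ of these coordinates.*

**Proof.** Since $|a-b|=\sum_t\{\phi_t(a)-\phi_t(b)\}^2$,

$$D_{ab}=G_{ab}+v_a+v_b,\qquad G_{ab}=-\frac2n\sum_t\phi_t(a)\phi_t(b),\qquad v_a=\frac1n\sum_t\phi_t(a)^2.$$

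(a) The cumulant is $\langle R,D^\sigma\rangle+O(1/n)$, where $R_{ij}=\operatorname{cum}_\tau(A^\tau_{ij},V_1,\ldots,V_r)$. By Lemma A.1 the entries of $R$ are $O(1/n)$. So are its row sums, because $\sum_jA^\tau_{ij}=2-1\{\tau(i)\in\{1,n\}\}$. It therefore suffices to show that $\sum_{i<j}R_{ij}x_ix_j=O_*(1)$ uniformly in $t$, where $x_i=\phi_t(\sigma(i))$.

By exchangeability and Lemma A.1, a cumulant of bounded functions of the ranks of $s$ distinct sites is $O(n^{1-s})$. Hence a monomial in the $x_i$ with $b$ indices of multiplicity one has mean $O(n^{-b/2})$. A $k$th power of the quadratic form contains $O(n^{k+b/2})$ such monomials, each with coefficient $O(n^{-k})$. This proves (a).

(b) The $L_{st}$ are uniformly sub-Gaussian by (F1), and $\mathrm E\binom{U_2}k\le2^k/k!$. Thus each $U_i$ has a bounded exponential moment of some fixed positive order.

Call a function *stable* if it is bounded and changes by $O(1/n)$ under a transposition. By (F1), it equals a constant plus $O_*(n^{-1/2})$. For orders at least four, $n\kappa$ is stable.

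For order two, use (A.5). The array $G$ has bounded row sums and $G_2=D_2$, so

$$n^{-1}\langle D_2^g,D_2\rangle=2U_1-2n^{-1}\sum_iv_iv_{g(i)}+O(1/n).$$

Also,

$$\langle A_2^g,A_2\rangle=U_2-\|A_0\|^2+O(1/n),\qquad n\langle A_1^g,A_1\rangle=U_3+O(1/n).$$

The remaining terms are bounded multiples of $n^{-2}\langle D_1^g,D_1\rangle$ and $n^{-1}\langle A_k^{g^{\pm1}},D_k\rangle$, which are stable.

For order three, one leaf, say $\sigma$, occurs once. Then $\mathrm E_\sigma\kappa=0$, so (F1) gives the tail bound. It remains to show $s_n^3\kappa=O_*(1)$. For an outgoing coordinate this is (a).

For an incoming coordinate, $\langle A^\sigma,D^\tau-G^\tau\rangle$ is a constant plus a bounded function of the ranks of two sites. Thus

$$s_n^3\kappa=\langle A^\sigma,R\rangle+O(1),\qquad R_{ij}=\operatorname{cum}_\tau(G^\tau_{ij},V',V'')=O(1),$$

where $V',V''$ belong to $\sigma'$. For $x_i=\phi_t(\tau(i))$, (F4) gives

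$$\operatorname{cum}(x_ix_j,V',V'')=\operatorname{cum}(x_i,x_j,V',V'')+\operatorname{Cov}(x_i,V')\operatorname{Cov}(x_j,V'')+\operatorname{Cov}(x_i,V'')\operatorname{Cov}(x_j,V').$$

Lemma A.1, and (A.6) with suitable signs, yield $\sum|R_{ij}|=O(n)$. As an expression in $\sigma$, $\langle A^\sigma,R\rangle$ then has both norms bounded. By Lemma A.1 all its cumulants are bounded, as required.

(c) For $r\ge2$ the cumulant is $O(1/n)$, since $|\zeta|_0\le1$. Put $y_i=(-1)^{\sigma(i)+\sigma'(i)}$. For $r=0$,

$$\mathrm E_\tau\zeta=\frac{(\sum_iy_i)^2-n}{n(n-1)},$$

and (F1) applies to $\sum_iy_i$. For $r=1$, suppose $V$ belongs to $\sigma$. Then $\operatorname{Cov}_\tau(\zeta,V)=\sum_{i\ne j}w_{ij}y_iy_j$, where $w_{ij}=O(n^{-2})$ does not depend on $\sigma'$. As a function of $\sigma'$, this has mean and transposition increments $O(1/n)$. Apply (F1) and divide by $s_n$. ∎

A *centred polynomial* will mean a polynomial on $\mathbb R^2$ with bounded degree, bounded coefficients and $q$-mean zero. In the next two lemmas, $H=\prod_{m=1}^jh_m(Z(\tau,\sigma_m))$, with $j$ fixed and each $h_m$ centred.

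**Lemma A.3.** *(a) $\mathrm E_\tau H=O_*(n^{-j/2})$.*

*(b) There is $\Upsilon=O_*(n^{-j/2})$, depending only on $\sigma_1,\ldots,\sigma_j$, such that $|\mathrm E_\tau[\zeta H]|\le M(\zeta)\Upsilon$ for every function $\zeta$ of $\tau$. Here $M(\zeta)$ is the maximum of $|\operatorname{cum}_\tau(\zeta,V_1,\ldots,V_r)|$ over $0\le r\le\deg H$ and variables $V_i$ belonging to these leaves.*

**Proof.** (a) By (F3), it suffices to show that a cumulant of order $r$ involving exactly $j\ge2$ leaves is $O_*(n^{-j/2})$.

For $r\ge j+2$, use (A.4). For $r=j+1$, some leaf occurs once, so the cumulant has mean zero and (F1) applies. For $r=j$ with an outgoing coordinate, use Lemma A.2(a).

There remains the case of $j$ incoming coordinates. Write $\bar V=(V-\mathrm EV)/s_n$. Interchanging expectations gives

$$\mathrm E\Bigl\{\mathrm E_\tau\prod_{m=1}^j\bar V(\sigma_m,\tau)\Bigr\}^{2k}=\mathrm E\Bigl\{\mathrm E_\sigma\prod_{i=1}^{2k}\bar V(\sigma,\tau_i)\Bigr\}^{j}.$$

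The inner moment on the right has only outgoing coordinates, so it is $O_*(n^{-k})$. This bounds the incoming moments, and hence the incoming cumulants.

(b) By (F2), take $\Upsilon=\sum_{\mathbf r}s_n^{-|\mathbf r|}|\mathrm E_\tau\partial^{\mathbf r}H|$. Write each differentiated factor as a constant plus a centred polynomial. At most $|\mathbf r|$ factors are differentiated, so (a) gives the bound. ∎

The next lemma contains the cancellations that distinguish Chatterjee's coefficient from Spearman's.

**Lemma A.4.** *(a) For every deterministic function $F$ of $\tau$,*

$$\mathrm E(\mathrm E_\tau[FH])^2\le Cn^{-j}\{(\mathrm EF)^2+n^{-1}\mathrm EF^2\}.$$

*(b) For centred polynomials, $\mathrm E[f(Z_{12})h(Z_{13})h'(Z_{23})]=O(n^{-3/2})$.*

**Proof.** (a) The left side equals $n^{-j}\mathrm E[F(\tau)F(\tau')\Lambda(g)]$, where $g=\tau\tau'^{-1}$ and

$$\Lambda=\prod_mn\,\mathrm E_\sigma[h_m(Z(\tau,\sigma))h_m(Z(\tau',\sigma))].$$

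By (F3) and Lemma A.2(b), $\Lambda$ is a polynomial in $U_1,U_2,U_3$ plus $O_*(n^{-1/2})$. It suffices to show that its Fourier transform has operator norm $O(1/n)$ at every nontrivial irreducible representation.

By Plancherel's identity, the transform of a function in dimension $d$ has norm at most $d^{-1/2}$ times the $L^2$ norm of the function. For $n\ge9$, the only irreducible representations of dimension below $n(n-3)/2$ are the trivial and standard ones and their products with the sign (Rasala, 1977).

The transform vanishes at the latter two. Indeed, $\Lambda$ is a combination of pattern indicators. Each is invariant under permutations of three unused sites, and these two representations have no vector invariant under that subgroup.

Only the standard representation remains. There the remainder $O_*(n^{-1/2})$ contributes $O(1/n)$. For a monomial $B=U_1^kB'$, with $B'=U_2^{k'}U_3^{k''}$, the transform is the restriction of the matrix $n^{-1}\mathrm E[B\mid g(i)=a]$ to sum-zero vectors. By the Hilbert–Schmidt bound, it is enough to prove

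$$\mathrm E[B\mid g(i)=a]=\mathrm EU_1^k\,\mathrm EB'+O(1/n),\tag{A.7}$$

with an error $O(1)$ allowed at the four cells $i,a\in\{1,n\}$.

First, $U_1^k$ is an average of products of $2k$ variables $L_{st}$. Apply (F2) to such a product with $\zeta=1_\alpha/\mathrm E1_\alpha$. The cumulant with $|\mathbf r|=r$ is $O(n^{-r/2})$. For $r=1$ it multiplies an odd moment of the $L_{st}$, which is $O(n^{-1/2})$ by Lemma A.1. Therefore $\mathrm E[U_1^k\mid1_\alpha=1]=\mathrm EU_1^k+O(1/n)$ for every feasible pattern. As $B'$ is a nonnegative combination of pattern indicators,

$$\mathrm E[B\mid g(i)=a]=\{\mathrm EU_1^k+O(1/n)\}\,\mathrm E[B'\mid g(i)=a].$$

Second, the conditional law is obtained by swapping the values of $g$ at $i$ and $g^{-1}(a)$. This changes $U_2$ only if a created or destroyed cell has a diagonal neighbour in the graph of the permutation. It changes $U_3$ only if such a cell is a corner. Unless $(i,a)$ is a corner, these events are covered by pattern events of total probability $O(1/n)$.

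The moments of $U_2$ stay bounded given any pattern, since that conditioning takes boundedly many transpositions. Thus $\mathrm E[B'\mid g(i)=a]=\mathrm EB'+O(1/n)$ away from the corners, and it is $O(1)$ at the corners. This proves (A.7).

(b) Integrate out $\sigma_3$ and use (F3) and Lemma A.2(b). It suffices to show $\mathrm E[f(Z_{12})U_i]=O(n^{-1/2})$.

All mixed cumulants of $Z_{12}$ and $L_{st}$ are $O(n^{-1/2})$, by (A.6) and Lemma A.1. This settles $U_1$. The variables $U_2,U_3$ are sums of pattern indicators with bounded total mean. Conditioning on one pattern changes $Z_{12}$ by $O(n^{-1/2})$ under the transposition coupling, which settles these two. ∎

We now pass from polynomial moments to point probabilities.

**Lemma A.5.** *Let $W=(Z(\tau,\sigma),Z(\tau,\sigma'))$ and $\zeta=\beta(\tau,\sigma)\beta(\tau,\sigma')$. For every $K$ there are a random variable $\Theta\ge1/n$ and an event $\Omega$, both determined by $(\sigma,\sigma')$, with*

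$$\mathrm P(n\Theta>t)\le Ce^{-ct},\qquad\mathrm P(\Omega^c)\le Ce^{-cn^{1-\varepsilon/2}},$$

*such that on $\Omega$*

$$\mathrm E_\tau[(1+\zeta)1\{W=(x,x')\}]=q(x)q(x')\{1+\Pi(x,x')\}+\delta(x,x').$$

*Here $\Pi$ is a polynomial of bounded degree with coefficients $O(\Theta)$, and $\sum(1+|x|+|x'|)^j|\delta(x,x')|\le C_jn^{-K}$ for every $j$.*

**Proof.** The coordinates of $W$ lie on a lattice of spacing $\lambda=2/(ns_n)\asymp n^{-3/2}$. Put $\psi(t)=\mathrm E_\tau[(1+\zeta)e^{\mathrm it\cdot W}]$.

*Step 1: large frequencies.* Fix $\theta=\lambda t\in[-\pi,\pi]^4$ with $|t|\ge\log n$. Consider the pairs of sites $I_k=\{2k-1,2k\}$, $k\le n/400$. Two sites are neighbours in a permutation if their ranks differ by one. Call $k$ *isolated* if, in each of $\tau,\sigma,\sigma'$, both sites of $I_k$ have two neighbours, all outside $\bigcup_jI_j$.

Swapping the $\tau$-ranks in isolated pairs preserves the set of isolated pairs and all four parities. The swaps have additive effects $\lambda\eta_k$ on $W$, with $\eta_k\in\mathbb Z^4$. Averaging over them gives

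$$|\psi(t)|\le2\,\mathrm E_\tau\prod_{k\text{ isolated}}|\cos(\theta\cdot\eta_k/2)|.$$

Call $k$ *effective* if it is isolated and $\operatorname{dist}(\theta\cdot\eta_k,2\pi\mathbb Z)\ge c\min(1,n|\theta|)$. We claim that, with all three permutations random, this has probability at least $c$.

Let the largest coordinate of $\theta$ in modulus, $\theta_*$, correspond to $V(\omega,\omega')$. Write $I_k=\{i,j\}$, and let $u$ be the successor of $i$ in $\omega$. Expose the ranks of $i,j$ and their twelve neighbours. With probability at least $c$, $k$ is isolated, the neighbours are distinct, and $\omega'(j)-\omega'(i)\ge n/2$.

Now expose every rank entering $\eta_k$ except $\omega'(u)$. This rank is uniform on all but $O(1)$ values. It enters just one coordinate of $\eta_k$, through

$$\tfrac12\{|\omega'(u)-\omega'(j)|-|\omega'(u)-\omega'(i)|\}.$$

As it ranges between $\omega'(i)$ and $\omega'(j)$, the quantity $\theta\cdot\eta_k$ follows an arithmetic progression with step $-\theta_*$. Two terms at separation $\max\{1,\lfloor\min(n/8,1/|\theta_*|)\rfloor\}$ differ by at least $c\min(1,n|\theta|)$ modulo $2\pi$. At least one of the two is far from $2\pi\mathbb Z$, which proves the claim.

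The number of effective indices has bounded transposition increments. By (F1), it is at least $cn$ with probability $1-Ce^{-cn}$. In that case the product of cosines is at most $e^{-c\log^2n}$. Integrate over $\theta$ and use Markov's inequality. Outside a set of $(\sigma,\sigma')$ of probability $Ce^{-cn}$, the frequencies $|t|\ge\log n$ then contribute $O(e^{-c\log^2n})$ to Fourier inversion.

The characteristic function of a single $Z$ does not depend on its leaf. The same argument therefore bounds it pointwise by $Ce^{-c\log^2n}$ at these frequencies.

*Step 2: small frequencies.* Let $|t|\le\log n$ and let $k$ be an even integer of order $\log^4n$. Write $\kappa_r$ for the $r$th $\tau$-cumulant of $t\cdot W$, and $\kappa'_r$ for the cumulant of $\zeta$ with $r$ copies of $t\cdot W$. The function

$$f(z)=\Bigl(1+\sum_{r=0}^k\frac{\kappa'_rz^r}{r!}\Bigr)\exp\Bigl(\sum_{r=2}^k\frac{\kappa_rz^r}{r!}\Bigr)$$

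has the same Taylor coefficients through order $k$ as $\mathrm E_\tau[(1+\zeta)e^{zt\cdot W}]$.

By Lemma A.1, $|f|\le e^{C\log^2n}$ on $|z|=3$. Its $r$th coefficient is therefore at most $e^{C\log^2n}3^{-r}$. The same argument without $\zeta$ bounds $\mathrm E_\tau|t\cdot W|^k/k!$, which controls the Taylor remainder of $\psi$. Hence $|\psi(t)-f(\mathrm i)|$ is smaller than any power of $n$.

Fix a large integer $r_0$. Let $\Theta$ be $1/n$ plus the largest modulus of the cumulants in Lemma A.2(b,c) with at most $r_0$ coordinates of $W$. Let $\Omega$ be the event that Step 1 succeeds and $\Theta\le n^{-\varepsilon/2}$. The probability bounds follow from Lemma A.2.

The covariance within one $Z$ is $O(1/n)$ by (A.5). On $\Omega$, factor out $e^{-|t|^2/2}$ from $f(\mathrm i)$. Discard the cumulants with $r>r_0$, and expand the remaining exponential to order $r_0$. For $r_0$ large, inversion gives, uniformly in lattice points $w=(x,x')$,

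$$\mathrm E_\tau[(1+\zeta)1\{W=w\}]=\lambda^4\varphi(w)P(w)+O(n^{-K-10}),$$

$$q(x)q(x')=\lambda^4\varphi(w)P_0(w)+O(n^{-K-10}).$$

Here $\varphi$ is the standard normal density, and $P$ is a polynomial in $w$ and the retained cumulants. The second line is the same expansion for two independent copies of $Z$. So $P_0$ is obtained from $P$ by setting the mixed cumulants and those involving $\zeta$ to zero.

Coefficientwise, $P-P_0=O(\Theta)$ and $P_0-1=O(n^{-1/2})$. Take

$$\Pi=(P-P_0)\sum_{j=0}^{r_0}(1-P_0)^j.\tag{A.8}$$

This gives the asserted error on $|w|\le\log n$. The sub-Gaussian tail of $q$ gives it on the complement. ∎

Now take a centre $\tau$ and $p\le n^{1-\varepsilon}$ leaves. Put $Z_m=Z(\tau,\sigma_m)$, $\beta_m=\beta(\sigma_m,\tau)$ and $Y=(Z_m,\beta_m)_{m\le p}$. Under the reference law $Q$ of $y=(z,b)$, all components are independent, $z_m\sim q$, and the $b_m$ are fair signs.

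Choose a $q$-orthonormal basis of the polynomials of degree at most $d$, containing $1$. Its coefficients are bounded, since the moments of $q$ converge to standard normal moments. Below, $H=\prod_{m\in S}h_m(z_m)$ ranges over products of nonconstant basis elements, and $b_T=\prod_{m\in T}b_m$. Inside $\mathrm E_\tau$, these are evaluated at $Y$. Define

$$\ell_F(y)=\frac{\mathrm E_\tau[F1\{Y=y\}]}{Q(y)},\qquad \ell^d_F(y)=\sum_{H,T:\,|S\cup T|\le d}\mathrm E_\tau[FH\beta_T]\,H(z)b_T .$$

Write $\ell_F(z)$ and $\ell_F^d(z)$ for their averages over $b$. For fixed distinct sites $i_0,j_0$, put $\zeta_0=n(n-1)1\{\operatorname{end}(\tau)=(i_0,j_0)\}$, so that $|\zeta_0|_0\le1$.

**Lemma A.6.** *For every $K$, the following hold for all sufficiently large fixed $d$.*

*(a) For deterministic $F$ with $|F|\le1$, $\mathrm E\|\ell_F-\ell_F^d\|_{L^1(Q)}\le Cn^{-K}$.*

*(b) For $F=1$ and $F=\zeta_0$, $\mathrm E\,Q\{\ell_F(z)<1/2\}\le Cn^{-K}$.*

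*(c) Let $F$ be a pattern expression with coefficients bounded by a fixed power of $n$. The coefficients may be random, provided that they and the leaves are jointly independent of $\tau$. The posterior mean $\bar F=\ell_F(z)/\ell_1(z)$, evaluated at $z=(Z_m)$, satisfies*

$$\mathrm E\bar F^2\le2\sum_{H:\,|S|\le d}\mathrm E(\mathrm E_\tau[FH])^2+Cn^{-K}.$$

**Proof.** (a) Put $k_1(x,z)=1\{x=z\}/q(z)$ and $k_0(x,z)=\sum_hh(x)h(z)$, summing over the basis. Both kernels reproduce polynomials of degree at most $d$. Define

$$\Psi_i(y)=\mathrm E_\tau\Bigl[F\prod_m(1+b_m\beta_m)k_i(Z_m,z_m)\Bigr].$$

Then $\Psi_1=\ell_F$, while $\Psi_0$ is $\ell_F^d$ without the restriction on $|S\cup T|$.

Let $\mathcal B=\{x:q(x)\ge n^{-K_0}\}$. Introduce an independent copy $\tau'$ of $\tau$. Independence of the leaves gives

$$\mathrm E\|(\Psi_1-\Psi_0)1\{z\in\mathcal B^p\}\|^2_{L^2(Q)}=\mathrm E\Bigl[F(\tau)F(\tau')\sum_{i,j=0}^1(-1)^{i+j}\rho_{ij}^{\,p}\Bigr],\tag{A.9}$$

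where

$$\rho_{ij}=\sum_{x\in\mathcal B}q(x)\,\mathrm E_\sigma\bigl[\{1+\beta(\sigma,\tau)\beta(\sigma,\tau')\}\,k_i(Z(\tau,\sigma),x)\,k_j(Z(\tau',\sigma),x)\bigr].$$

Apply Lemma A.5 with centre $\sigma$ and accuracy $n^{-K_1}$, interchanging the two coordinates of each $Z$. Take $d\ge\deg\Pi$. On $\Omega$, all four $\rho_{ij}$ equal

$$\sum_{x\in\mathcal B}q(x)\{1+\Pi(x,x)\}+O(n^{2K_0-K_1}),$$

and have modulus at most $1+C\Theta$. Since $\mathrm Ee^{Cp\Theta}\le C$, the contribution of $\Omega$ to (A.9) is $O(pn^{2K_0-K_1})$. The complement contributes at most $n^{Cp}\mathrm P(\Omega^c)$, which is smaller than any power of $n$.

Next, the terms of $\Psi_0$ with a given set $S\cup T$ of size $a$ have expected squared norm $\mathrm E[F(\tau)F(\tau')(\rho-1)^a]$. Here $\rho$ is $\rho_{00}$ without the restriction to $\mathcal B$. On $\Omega$, $|\rho-1|\le C\Theta$, and $\mathrm E\Theta^a\le a!(C/n)^a$. Apart from a negligible contribution of $\Omega^c$,

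$$\mathrm E\|\Psi_0-\ell_F^d\|_{L^2(Q)}^2\le\sum_{a>d}(Cp/n)^a .$$

Likewise $\mathrm E\|\ell_F^d\|_{L^2(Q)}^2\le C$.

Finally, $q$ has at most $n^4$ atoms. Hence $z\notin\mathcal B^p$ has probability at most $n^{5-K_0}$ under both $Q$ and the true law. This bounds the integral of $|\ell_F|$ there directly, and that of $|\ell_F^d|$ by Cauchy–Schwarz. Choose $K_0$, then $K_1$, then $d$ large.

(b) The constant term of $\ell_F^d(z)$ is one. By Lemma A.3, its other coefficients $a_H$ are $O_*(n^{-|S|/2})$. Iterating Burkholder's inequality at most $d$ times gives $\|\sum a_HH\|_{L^k(Q)}\le C_k(\sum a_H^2)^{1/2}$. Hence

$$\mathrm E\|\ell_F^d(z)-1\|_{L^k(Q)}^k\le C_k(p/n)^{k/2}.$$

Combine Markov's inequality for large $k$ with (a).

(c) Apply (a), with a larger $K$, to each of the polynomially many pattern indicators. This makes $\delta=\ell_F(z)-\ell_F^d(z)$ smaller in expected $L^1(Q)$ norm than any prescribed power of $n$.

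Put $J=\int\bar F^2\ell_1\,1\{\ell_1\ge1/2\}\,dQ$. Since $\bar F\ell_1=\ell_F^d+\delta$,

$$J\le\sqrt{2J}\,\|\ell_F^d(z)\|_{L^2(Q)}+\max|F|\,\|\delta\|_{L^1(Q)} .$$

Thus $J\le2\|\ell_F^d(z)\|_{L^2(Q)}^2+2\max|F|\,\|\delta\|_{L^1(Q)}$. Part (b) handles $\{\ell_1<1/2\}$. ∎

We need one elementary entropy bound. Suppose probability vectors satisfy $\mu=\mu_0(1+f)+\delta$ and $\min\mu_0\ge e^{-n^2}$. Then

$$\mathrm{KL}(\mu\|\mu_0)\le\min\bigl\{n^2,\ 4\|f\|^2_{L^2(\mu_0)}+2n^2\|\delta\|_1\bigr\}.\tag{A.10}$$

Indeed, for $t=\mu/\mu_0-1$ one has $(1+t)\log(1+t)-t\le\min(t^2,n^2|t|)$. At each point, either $|t|\le2|f|$ or $|t|\le2|\delta|/\mu_0$.

**Proof of Lemma 4.1.** Write $\mu=\mathcal L(Z_{12}\mid\mathcal G)$.

*Step 1: reduction to polynomials.* Apply Lemma A.6(a) with $F=1$, centre $\sigma_1$ and leaves $\sigma_2,\ldots,\sigma_p$. Condition on these leaves and on $(Z_{1m})_{m\ge3}$. The law of $Z_{12}$ is then $q$ times a polynomial of degree at most $d$, up to expected $\ell^1$ error $Cn^{-10}$. This conditioning is finer than $\mathcal G$, so

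$$\mu=q(1+\Pi)+\delta,\qquad\deg\Pi\le d,\qquad\mathrm E\|\delta\|_1\le Cn^{-10}.$$

The coefficient of a basis polynomial $f$ in $\Pi$ is $\mu(f)-q(f)-\delta(f)$. Moreover,

$$|\delta(f)|\le C(\log n)^d\|\delta\|_1+\sum_{|x|>\log n}|f|(\mu+q+q|\Pi|).$$

The term containing $\Pi$ is $o(1)\|\Pi\|_{L^2(q)}$, and $\mathrm E\mu=q$. Therefore

$$\|\Pi\|_{L^2(q)}\le C\sum_{f\ne1}|\mu(f)|+\eta,\qquad \eta\ge0,\quad\mathrm E\eta\le Cn^{-9}.$$

Use the first bound in (A.10) when $\eta>1$, and the second otherwise. This gives

$$\mathrm E\,\mathrm{KL}(\mu\|q)\le C\sum_{f\ne1}\mathrm E\mu(f)^2+Cn^{-7}.\tag{A.11}$$

*Step 2: expansion at both centres.* Given $\mathcal G$, the permutations $\sigma_1,\sigma_2$ are independent. So $\mu(f)$ is the posterior mean, with centre $\sigma_1$ and leaves $\sigma_3,\ldots,\sigma_p$, of

$$F(\tau)=\mathrm E\bigl[f(Z(\tau,\sigma_2))\mid(\sigma_m,Z_{2m})_{m\ge3}\bigr].$$

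Lemma A.6(c) applies. Each resulting coefficient $\mathrm E_\tau[FH]$ is itself a posterior mean with centre $\sigma_2$, namely that of $\mathrm E_{\sigma_1}[f(Z_{12})H]$. Apply the lemma again, with $K$ large enough to absorb the number of $H$'s. We obtain

$$\mathrm E\mu(f)^2\le4\sum_{H,H'}\mathcal E(H,H')+Cn^{-10},\qquad\mathcal E(H,H')=\mathrm E\bigl(\mathrm E_{\sigma_1,\sigma_2}[f(Z_{12})HH']\bigr)^2.$$

Here $H$ has centre $\sigma_1$ and leaf set $S$, while $H'$ has centre $\sigma_2$ and leaf set $S'$. Both sets have bounded size, and $\mathcal E(1,1)=0$.

*Step 3: bounding the coefficients.* We claim that

$$\mathcal E(H,H')\le Cn^{-|S\cup S'|-2}.\tag{A.12}$$

Put $a=|S\setminus S'|$, $b=|S'\setminus S|$ and $s=|S\cap S'|$.

Suppose $s\ge2$. Write the square using copies $\sigma_1',\sigma_2'$, and integrate each $\sigma_m$, $m\in S\cup S'$, first. By Lemma A.3(a), an unshared index contributes $O_*(n^{-1})$ and a shared one $O_*(n^{-2})$. The total is $O(n^{-a-b-2s})$, which suffices.

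Suppose $s\le1$. Let $h,h'$ be the factors of $H,H'$ at the shared index, or $1$ if there is none. Condition on the leaves in $S'$, and apply Lemma A.4(a) to $F_1=h\,\mathrm E_{\sigma_2}[f(Z_{12})H']$. Lemma A.3(a) gives $F_1=O_*(n^{-(1+b+s)/2})$. Hence

$$\mathcal E(H,H')\le Cn^{-a}\bigl\{\mathrm E(\mathrm E_{\sigma_1}F_1)^2+n^{-b-s-2}\bigr\}.$$

If $s=0$, then $\mathrm E_{\sigma_1}F_1=0$. If $s=1$, condition on the shared leaf and apply Lemma A.4(a) at $\sigma_2$ to $F_2=h'\,\mathrm E_{\sigma_1}[f(Z_{12})h]$. We have $F_2=O_*(1/n)$. By invariance, $\mathrm E_{\sigma_2}F_2$ is deterministic, and Lemma A.4(b) makes it $O(n^{-3/2})$. Thus $\mathrm E(\mathrm E_{\sigma_1}F_1)^2\le Cn^{-b-3}$, proving (A.12).

There are $O(p^j)$ terms with $|S\cup S'|=j$. Their sum over $j\ge1$ is $O(p/n^3)$. Substitution in (A.11) completes the proof. ∎

**Proof of Corollary 4.1.** For an edge $\{k,l\}$, apply Lemma 4.1, with $\varepsilon/2$ in place of $\varepsilon$, to $k,l$ and their neighbours. The variables on all other edges are functions of the resulting $\mathcal G$ and of the remaining, independent permutations. So their mutual information with $Z_{kl}$ is at most $Cr/n^3$. The chain rule and Pinsker's inequality finish the proof. ∎

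**Proof of Lemma 4.2.** A union bound over cycles gives $\mathrm P(\mathcal F^c)\le\sum_{k\ge2}(Cp/n)^k\le C(p/n)^2$.

Reveal the parity matrix one column at a time. For column $l$, put $\tau=\sigma_l$. Condition on all other permutations, on $z=(Z_{lm})_{m\ne l}$, and on $\operatorname{end}(\tau)=(i_0,j_0)$. By (4.1), these determine $\mathcal A$ and every other column. By the chain rule and convexity, it suffices to bound the expected conditional relative entropy of this column, on $\mathcal F$, by $Cp^2/n^3$.

*Step 1: reduction to coefficients.* The density of $\nu$ with respect to fair signs is $w(b)=\prod_m(1-b_m/n)\ge1/2$. The conditional density of the column is $\ell_{\zeta_0}(z,b)/\ell_{\zeta_0}(z)$. By Lemma A.6(a,b) and (A.10), it suffices to prove

$$\mathrm E\bigl[1_{\mathcal F}\|\ell^d_{\zeta_0}(z,b)-\ell^d_{\zeta_0}(z)w(b)\|^2_{L^2(Q)}\bigr]\le Cp^2/n^3.\tag{A.13}$$

Put $a_{H,T}=\mathrm E_\tau[\zeta_0H\beta_T]$. Lemma A.3(b) gives $a_{H,\emptyset}=O_*(n^{-|S|/2})$.

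If $\operatorname{end}(\sigma_m)$ avoids $i_0,j_0$, sampling two ranks without replacement gives $a_{1,\{m\}}=-1/n+O(n^{-2})$. If it contains exactly one of them, an event of probability $O(1/n)$, then $a_{1,\{m\}}=O(1/n)$. Hence

$$\mathrm E[1_{\mathcal F}(a_{1,\{m\}}+1/n)^2]\le Cn^{-3}.$$

For $T\ne\emptyset$, we will show that

$$\mathrm E[1_{\mathcal F}a_{H,T}^2]\le\begin{cases}Cn^{-|S|-2},&T\subset S,\\ Cn^{-|S\cup T|-1},&T\not\subset S.\end{cases}\tag{A.14}$$

These bounds imply (A.13), since $w=\sum_T(-1/n)^{|T|}b_T$. Indeed, the terms with $T=\emptyset$ cancel. The other terms with $|S\cup T|=1$ contribute $O(p/n^3)$. The rest contribute at most $C\sum_{j\ge2}p^jn^{-j-1}$.

*Step 2: cumulants of alternating signs.* Put $\chi_i=(-1)^{\tau(i)}$. Let $\Gamma$ be a joint $\tau$-cumulant of $\chi_{i_1},\ldots,\chi_{i_s}$, boundedly many $V$'s, and possibly $\zeta_0$. Here $s\ge1$, and the sites are distinct and differ from $i_0,j_0$. We claim that, for any fixed leaves,

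$$|\Gamma|\le C/n,\qquad\sum\Gamma^2\le C,\tag{A.15}$$

where the sum runs over any subset of the site indices, with the others fixed.

Lemma A.1 gives $\sum|\Gamma|\le Cn$, taking $F_0=\zeta_0$ when it is present. So only the first bound needs proof.

Drop the last term of (A.1), at cost $O(1/n)$, and expand all variables in patterns. Let $a_t$ be the column used by $\chi_{i_t}$. Group the terms by their rows and by the equalities among their column variables. Within a group, the cumulant of the indicators is constant.

The equalities, together with the constraints $a'=a+1$ from outgoing variables, tie the columns into runs of bounded length. A run containing a column of $\zeta_0$ is fixed, and every other run can slide. A nonempty group with $k$ sliding runs has at least $cn^k$ terms.

Suppose the run of $a_1$ slides and contains no other $a_t$. Its position ranges over an interval with $O(1)$ points removed. Apart from the constant weight of $\zeta_0$, the weight is $(-1)^{a_1}$ times a bounded function with increments $O(1/n)$. Summing over this position gives $O(1)$, so the total weight of the group is $O(n^{k-1})$.

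These groups therefore contribute at most $C/n$ times the sum in (A.3), with the weights of the $V$'s replaced by one. That sum is $O(1)$, on taking $F_0=\zeta_0$ or, if it is absent, $F_0=\chi_{i_1}$.

In every other group, $a_1$ is within $O(1)$ of $1$, $n$, or another $a_t$. Merge the patterns of the $\chi$'s and of $\zeta_0$ into a single pattern. This cannot decrease the factor $n^{1-u-k}$ in (A.2). The restriction on $a_1$ gives the merged expression $|\cdot|_0=O(1/n)$. Now (A.3) completes the proof of (A.15).

*Step 3: proof of (A.14).* Consider the graph with edges $\operatorname{end}(\sigma_m)$, $m\in T$. Let $I$ be its set of odd-degree sites other than $i_0,j_0$. Then $\zeta_0\beta_T=\pm\zeta_0\prod_{i\in I}\chi_i$.

On $\mathcal F$, the set $I$ is nonempty. Otherwise this graph, possibly after adding $\{i_0,j_0\}$, would have only even degrees and would contain a cycle.

By Lemma A.3(b), $|a_{H,T}|\le M\Upsilon$, where $M=M(\zeta_0\beta_T)$ and $\Upsilon$ depends only on the leaves in $S$. By (F4), $M$ is bounded by a finite sum of products of factors $|\Gamma|$ whose site sets partition $I$. A block containing $\zeta_0$ but no $\chi$ contributes $O(1)$. In particular, $M\le C/n$ on $\mathcal F$. This proves the first case of (A.14).

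For the second case, put $k=|T\setminus S|\ge1$ and condition on the leaves in $S$. Call $i_0,j_0$ and the endpoints of the leaves in $S\cap T$ *old* sites. Each placement of the remaining $2k$ endpoints has probability $O(n^{-2k})$.

Fix which of these endpoints coincide with one another or with old sites. By (A.15), summing $M^2$ over the new sites of odd degree gives $O(1)$. On $\mathcal F$, there are at most $k-1$ new sites of even degree, since $k$ such sites would use all $2k$ endpoints and create a cycle. Each has at most $n$ positions. Therefore

$$\mathrm E[1_{\mathcal F}M^2\mid(\sigma_m)_{m\in S}]\le Cn^{k-1}n^{-2k}.$$

Multiplying by $\Upsilon^2$ and averaging proves (A.14). ∎

**Proof of Lemma 4.3.** By (A.5), the correlation between the coordinates of $Z$ is

$$s_n^{-2}\{\langle A_2,D_2\rangle^2/d_2+O(1/n)\}=5/n+O(n^{-2}).$$

We show that all their higher mixed cumulants are $O(n^{-3/2})$. We may drop the last term of (A.1). Orders at least five are covered by (A.4).

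Lemma 2.2 of Xia et al. (2024) computes $\operatorname{Cov}(\hat\xi_{12}^2,\hat\xi_{21}^2)$ exactly, and its value is $O(n^{-4})$. Thus the standardized cumulant of type $(2,2)$ is $O(n^{-2})$.

By symmetry, only types $(1,r)$ with $r=2,3$ remain. Take the leaf to be the identity. The unstandardized cumulant is $\langle R,D\rangle$, where $R_{ij}$ is the cumulant of $A^\tau_{ij}$ with $r$ copies of $\sum_uD_{\tau(u)\tau(u+1)}$. We have $R_{ij}=O(1/n)$ and $\sum_{i<j}R_{ij}=0$.

Expand $R_{ij}$ over $u_1,\ldots,u_r$. Each term depends only on the coincidences among $i,j,u_t,u_t+1$. If $i,j$ are more than $r+1$ from each other and from $1,n$, the number of tuples satisfying any given set of these equalities does not depend on $(i,j)$. By inclusion–exclusion, neither does $R_{ij}$.

There are only $O(n)$ other pairs, so the common value is $O(n^{-2})$. Hence $\sum|R_{ij}|=O(1)$, which gives the required bound.

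Now repeat the inversion in Lemma A.5, without $\zeta$, for $Z$ and for the product of its two marginals. Coefficientwise, $P-P_0=5xx'/n+O(n^{-3/2})$. Formula (A.8) supplies $\Pi$, with $\|\delta\|_1\le Cn^{-10}$. The mean of $\Pi$ is then $O(n^{-10})$ and can be moved into $\delta$. ∎

**Proof of Theorem 2.1.** Put $N=\binom p2$. By Lemma 4.2 and Pinsker's inequality, replacing the parities by an independent sample from $\nu$ changes the joint law by $O\{(p/n)^{3/2}\}$. By Corollary 4.1, replacing the $Z_{kl}$ by independent copies has a cost of the same order. Thus the law of $(Z_{kl},\beta_{kl})_{k\ne l}$ is within $C(p/n)^{3/2}$ of $q^{\otimes N}\otimes\nu$.

To realize $P^{\rm pair}$, generate each pair from its own two permutations. Apply Lemma 4.2 with $p=2$ to each. The exceptional probabilities sum to $O(N/n^2)$, and the conditional relative entropies sum to $O(N/n^3)$. Hence $P^{\rm pair}$, in the same coordinates, is within $C(p^2/n^2+p/n^{3/2})$ of $q^{\otimes N}\otimes\nu$. The triangle inequality completes the proof. ∎

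**Proof of Theorem 2.2.** Generate $2N$ independent pairs and keep the first coefficient of each. The preceding argument shows that $P^{\rm iid}$ is within $C(p/n)^{3/2}$ of $q_1^{\otimes2N}\otimes\nu$. Consequently,

$$\Delta^{\rm iid}_{np}=d_{TV}(q^{\otimes N},q_1^{\otimes2N})+O\{(p/n)^{3/2}\}.$$

By Lemma 4.3, the likelihood ratio of the two product laws is $\prod_{e=1}^N\{1+\Pi(x_e,x_e')\}$, up to $L^1$ error $O(Nn^{-10})$. Orthogonality under $q_1^{\otimes2N}$ gives

$$\Bigl\|\prod_e\{1+\Pi(x_e,x_e')\}-1-\frac5n\sum_ex_ex_e'\Bigr\|_2\le C\Bigl(\frac{p}{n^{3/2}}+\frac{p^2}{n^2}\Bigr).$$

The products $x_ex_e'$ are i.i.d. with mean zero, variance one and bounded third absolute moment. The Berry–Esseen bound in Wasserstein distance yields

$$\mathrm E\Bigl|\sum_ex_ex_e'\Bigr|=\sqrt{2N/\pi}+O(1)=p/\sqrt\pi+O(1).$$

Total variation is half the $L^1$ distance, so multiplying by $5/(2n)$ proves the theorem. ∎

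**Proof of Corollary 2.1.** Apply Theorem 2.2 to the test function, and take a maximal coupling in Theorem 2.1. ∎

**Proof of Theorem 3.1.** (i) Let $t_{kl}=-(n^2-1)\hat\xi_{kl}/(3n)$, the centred version of $\langle A^{\sigma_k},D^{\sigma_l}\rangle$. Put $J=\sum_{k<l<m}t_{kl}t_{km}t_{lm}$. Two applications of (A.5) give

$$\mathrm E[t_{12}t_{13}t_{23}]=\sum_{k=1}^2\frac{\|A_k\|^2\|D_k\|^2\langle A_k,D_k\rangle}{d_k^2}=-\frac4{135}+O(1/n),$$

where we used $\|A_2\|^2\|D_2\|^2/d_2=s_n^2+O(1)$.

Triangles sharing at most one index are independent. For two triangles sharing an edge, integrate out the two unshared permutations. Lemma A.2(b) and (A.1) bound each resulting factor by $O_*(1)$, so the covariance is $O(n)$. Hence $\operatorname{Var}J\le C(p^3n^3+p^4n)$. Under either product law, $J$ has mean zero and variance $O(p^3n^3)$.

Suppose two laws have means differing by $m$ and variances $v,v'$. Cauchy–Schwarz about the midpoint of the means gives $d_{TV}\ge m^2/(m^2+2v+2v')$. Thus

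$$\Delta_{np}\ge\{1+C(n^3/p^3+n/p^2)\}^{-1},$$

which proves (i).

(ii) Discarding variables cannot increase the distance, so assume $p=\lfloor\gamma n\rfloor$ with $\gamma>1/2$ fixed. Consider the $p\times p$ matrix $(\operatorname{osc}(\sigma_k,\sigma_l)\bmod2)$, including its deterministic diagonal. By (4.1), it factors over $\mathbb F_2$ through the incidence matrix of the multigraph with edges $\operatorname{end}(\sigma_k)$. Its rank is therefore at most $n-k_0$, where $k_0$ is the number of components of that multigraph.

The edges are independent and uniform. Since $\gamma>1/2$, the number $p-n+k_0$ of independent cycles is at least $r=\lceil cn\rceil$ with probability tending to one (Erdős and Rényi, 1960). So, under $H_0$, the rank is at most $p-r$ with probability tending to one.

There are at most $2^p2^{p(p-r)}2^{r(p-r)}=2^{p+p^2-r^2}$ binary matrices of such rank. By (4.1), $\beta_{12}$, $\beta_{21}$ and their product all have mean $O(1/n)$. Each value of $(\beta_{12},\beta_{21})$ thus has probability $1/4+O(1/n)$.

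Under either product law, any given parity matrix consequently has probability at most $2^{-p^2+O(n)}$. The rank event has probability at most $2^{-r^2+O(n)}\to0$, which proves (ii). ∎

## References

Brennan, M., Bresler, G., Huang, B., 2021. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z., 2016. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms 49, 503–532.

Bubeck, S., Ganguly, S., 2018. Entropic CLT and phase transition in high-dimensional Wishart matrices. International Mathematics Research Notices 2018, 588–606.

Chatterjee, S., 2021. A new coefficient of correlation. Journal of the American Statistical Association 116, 2009–2022.

Diaconis, P., Freedman, D., 1984. Asymptotics of graphical projection pursuit. The Annals of Statistics 12, 793–815.

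Dong, Z., Han, F., Yao, J., 2025. Spectral analysis of large dimensional Chatterjee's rank correlation matrix. arXiv:2510.07262.

Erdős, P., Rényi, A., 1960. On the evolution of random graphs. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 5, 17–61.

Féray, V., 2013. Asymptotic behavior of some statistics in Ewens random permutations. Electronic Journal of Probability 18. arXiv:1201.2157.

Gowers, W.T., 2008. Quasirandom groups. Combinatorics, Probability and Computing 17, 363–387.

Huang, D., Li, S., 2026. Detecting random geometric graphs with general kernel. arXiv:2610.12765.

Jiang, T., Li, D., 2015. Approximation of rectangular beta-Laguerre ensembles and large deviations. Journal of Theoretical Probability 28, 804–847.

Leonov, V.P., Shiryaev, A.N., 1959. On a method of calculation of semi-invariants. Theory of Probability and Its Applications 4, 319–329.

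Mao, C., Wu, Y., Xu, J., 2026. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

McDiarmid, C., 1989. On the method of bounded differences. Surveys in Combinatorics 141, 148–188.

Rasala, R., 1977. On the minimal degrees of characters of $S_n$. Journal of Algebra 45, 132–181.

Xia, L., Cao, R., Du, J., Dai, J., 2024. Consistent complete independence test in high dimensions based on Chatterjee correlation coefficient. arXiv:2409.10315.

Zhang, Q., 2023. On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient. Statistics & Probability Letters 194, 109759.
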